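# THRESHOLDING IN STAGES: VARIABLE SELECTION WITH THE OPTIMAL THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regularized LASSO of Li and Shao (2015) separates regression effects above a threshold from those below it. The threshold must exceed $s_hv_p\sqrt{\log p/n}$, where $s_h=\sum_j|\beta_j|^h$ and $v_p$ is the $L_1$ norm of the inverse covariance matrix. We show that, for a sufficiently sparse covariance matrix, the smallest possible threshold is
$$\sqrt{v_p\log p/n}+(s_hv_p\log p/n)^{1/h},$$
up to a factor $n^{o(1)}$. A sequence of convex programs attains it without knowledge of $s_h$ or $v_p$. The covariates need only be sub-Gaussian one at a time, and their covariance matrix may be ill conditioned. We also treat covariance matrices that are not sparse. There we find the optimal threshold for exactly sparse effects, and it has three phases.

*Key words and phrases:* High-dimensional data, minimax lower bound, mirror descent, selection consistency, sparse covariance matrix, thresholding.

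## 1. Introduction

Consider independent observations from the linear model
$$y_i=\mu+x_i'\beta+\sigma_i\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
The $x_i\in\mathbb R^p$ are i.i.d. with mean zero and an unknown covariance matrix $\Sigma=(\rho_{jk})$ with unit diagonal. The $\varepsilon_i$ are i.i.d. with mean zero and variance one, and are independent of the $x_i$. Write $\Omega=\Sigma^{-1}$. For fixed $h,q\in[0,1)$, with $0^0=0$, put
$$s_h=\sum_j|\beta_j|^h,\qquad r_q=\max_j\sum_k|\rho_{jk}|^q,\qquad v_p=\|\Omega\|_1,$$
where $\|\cdot\|_1$ of a matrix is its largest absolute column sum.

Let $\mathcal M_{\beta,d}=\{j:|\beta_j|>d\}$. Given $t_n\asymp n^{-\eta}$ and $a_n>1$ with $a_n-1\asymp1/\log n$, we seek a set $\widehat{\mathcal M}$ such that, with probability tending to one,
$$\mathcal M_{\beta,a_nt_n}\subset\widehat{\mathcal M}\subset\mathcal M_{\beta,t_n/a_n}. \tag{1.2}$$
This implies selection consistency when all nonzero effects exceed $a_nt_n$, and it remains meaningful when they do not.

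Suppose that $\log p\asymp n^\tau$, $s_h\asymp n^{\alpha_1}$, $r_q\asymp n^{\alpha_2}$ and $v_p\asymp n^{\alpha_3}$, and write
$$\gamma=(1-\tau)/2.$$
For sub-Gaussian errors and covariate components and $0<\tau<1/3$, Theorem 1 of Li and Shao (2015) states that the regularized LASSO (RLASSO) satisfies (1.2) if
$$0<\eta<\min\{\gamma-\alpha_1-\alpha_3,\ (1-q)/2-\alpha_2-\alpha_3\}. \tag{1.3}$$
A related method was studied by Jeng and Daye (2011).

Sharper results are known under further restrictions. For well-conditioned Gaussian covariates, Javanmard and Montanari (2018) and Bellec and Zhang (2022) allow $s_0$ to be of order $n$ up to powers of $\log p$. The latter paper bounds the sup-norm error of the LASSO by a multiple of $v_p\sqrt{\log p/n}$, and debiasing improves on this when $\Sigma$ is known or $\Omega$ is sparse. Chen, Li, Tian, and Zhu (2026) obtain the optimal sup-norm error from order $s_0\log p$ observations, for designs with independent entries. Voltarelli and Oliveira (2026) allow weak tails but require $s_0=o(\sqrt n/\log p)$. Juditsky, Kulunchakov, and Tsyntseus (2023) allow bounded, ill-conditioned covariates, but their $L_2$ bound corresponds to a threshold of order $v_p\sqrt{s_0\log p/n}$. Exact recovery by concave penalties (Zhang (2010)) or exhaustive search (Wainwright (2009)) requires all nonzero effects to be large, and so does not give (1.2).

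Our aim is to find the best exponent $\eta$ without adding distributional assumptions. When $\alpha_2+\alpha_3<(1-q)\gamma$, we replace (1.3) by
$$\eta<\gamma-\alpha_3/2,\qquad \alpha_1+\alpha_3+h\eta<2\gamma, \tag{1.4}$$
and we prove that no method can improve either inequality. If $\alpha_3/2$ is replaced by $\alpha_3$ in the first inequality, no sparsity of $\Sigma$ is needed. The main device is to fit a separate weighted regression for each coefficient, with weights that control the variance of that coefficient's bias correction.

Section 2 describes the method, and Section 3 states the upper and lower bounds. Section 4 compares them with the theory for RLASSO, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2. The Methodology

Put $L=\log n$, $\ell=L\log p$ and $K=\lceil\log_2(L^3/t_n)\rceil$. To remove $\mu$, take differences of disjoint pairs of observations and divide by $\sqrt2$. Reusing the notation, we obtain $y_i=x_i'\beta+\xi_i$ with the same $\Sigma$. The $\xi_i$ are independent, centered, and independent of the covariates.

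Divide these data into batches $0,\dots,K$ of size $N=\lfloor n/(2K+2)\rfloor$, and set
$$\delta=\sqrt{\ell/N},\qquad \lambda=L^3\delta.$$
Let $\bar x_i$ be $x_i$ with each component clipped to $[-L,L]$, and let $\bar S=N^{-1}\sum_i\bar x_i\bar x_i'$ within a batch. The map $H_d$ sets to zero all entries whose absolute value is at most $d$. The $j$th unit vector is $e_j$.

The method halves a sup-norm error bound at each stage. Start from $\tilde\beta^{(0)}=0$ and let $\theta_k=2^{-k}L$. For $k=0,\dots,K-1$, form on batch $k+1$ the residuals
$$Y_i=y_i-x_i'H_{2\theta_k}(\tilde\beta^{(k)})=x_i'u+\xi_i,\qquad u=\beta-H_{2\theta_k}(\tilde\beta^{(k)}). \tag{2.1}$$
Compute an estimate $\hat u$ of $u$, and put $\tilde\beta^{(k+1)}=H_{2\theta_k}(\tilde\beta^{(k)})+\hat u$. The selected set is
$$\widehat{\mathcal M}=\{j:|\tilde\beta_j^{(K)}|>t_n\}.$$

To estimate $u$ we use a recursion. Let $p_*=1+1/\ell$ and
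$$\psi(b)=\frac\ell2\|b\|_{p_*}^2,\qquad D(a,b)=\psi(a)-\psi(b)-\nabla\psi(b)'(a-b).$$
Take a closed convex set $\mathcal C$ containing $0$, and weights $z_i=z(x_i)\in[-1,1]$. Set $b_1=0$ and, for $i=1,\dots,N$,
$$R_i=Y_i-\bar x_i'b_i,\qquad b_{i+1}=\operatorname*{argmin}_{b\in\mathcal C}\Big\{D(b,b_i)-\frac{z_i^2R_i}{2L^2}\bar x_i'b\Big\}. \tag{2.2}$$
Write $\bar b=N^{-1}\sum_{i\le N}b_i$ and $G=N^{-1}\sum_{i\le N}R_i\bar x_i$. We consider three updates.

**Update A.** Run (2.2) with $z_i=1$ and $\mathcal C=\mathbb R^p$, and take $\hat u=\bar b$.

**Update B.** Compute $\hat\Sigma=H_{2\lambda}(\bar S)$ from batch 0, and select nothing if it is singular. For each $j$, let $w=\hat\Sigma^{-1}e_j$ and $\mathcal C=[-3\theta_k,3\theta_k]^p$. Run (2.2) and estimate $u_j$ with
$$z_i=\frac{w'\bar x_i}{L\|w\|_1},\qquad \hat u_j=e_j'\bar b+w'G. \tag{2.3}$$

**Update C.** For each $j$, using $\bar S$ from the current batch, take
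$$w\in\operatorname*{argmin}_{a}\{\|\bar Sa-e_j\|_\infty^2+\lambda^2\|a\|_1\},\qquad \hat u_j=\frac1N\sum_iw'\bar x_iY_i. \tag{2.4}$$

Update B is the one that yields (1.4). The fluctuation of its correction $w'G$ is governed by $\sum_i(w'\bar x_i)^2R_i^2$. Without a joint tail condition, $w'\bar x_i$ and $R_i$ can be large on the same few observations, and an unweighted fit controls this sum poorly. With the weights in (2.3), this sum is proportional to the loss that (2.2) controls.

Several ingredients are borrowed. Recursion (2.2) is a weighted, constrained form of the $p$-norm LMS algorithm, and inequality (A.5) below adapts the bound of Kivinen, Warmuth, and Hassibi (2006). The averaging argument for Update A follows Polyak and Juditsky (1992). Restarted mirror descent for sparse regression is due to Agarwal, Negahban, and Wainwright (2012) and Juditsky, Kulunchakov, and Tsyntseus (2023). Halving a sup-norm bound is used in sparse Fourier algorithms (Indyk and Kapralov (2014); Nakos, Song, and Wang (2019)).

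The estimator $\hat\Sigma$ is that of Bickel and Levina (2008). The bias correction comes from Zhang and Zhang (2014), and Update C is a variant of Javanmard and Montanari (2014). Fitting a working model to minimize the variance of a final estimator is the principle of Rubin and van der Laan (2008).

## 3. Asymptotic Results

Fix $M\ge3$ and positive $\alpha_1,\alpha_2,\alpha_3$. We allow $\alpha_2=\infty$, which leaves $r_q$ unrestricted. Assume throughout that $p\ge n$ and $\log p=n^{\tau+o(1)}$ with $0\le\tau<1$, so that $\delta=n^{-\gamma+o(1)}$. Let $\mathcal P_n$ be the class of models (1.1) satisfying

(A1) $\max_jE\exp(x_{ij}^2/M^2)\le2$ and $E\exp(\varepsilon_i^2/M^2)\le2$;

(A2) $\max_i\sigma_i\le M$ and $\|\beta\|_\infty\le M$;

(A3) $s_h\le s:=Mn^{\alpha_1}$, $r_q\le r:=Mn^{\alpha_2}$ and $v_p\le v:=Mn^{\alpha_3}$.

Upper bounds are asserted for large $n$, uniformly over $\mathcal P_n$. The letter $C$ denotes constants that do not depend on $n$, the model, or the vectors and sets fixed in the lemmas. An event is *negligible* if its probability is at most $p^Ce^{-\ell}=p^{C-L}$.

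The two lemmas concern one batch with $Y_i=x_i'u+\xi_i$, where $u$ is fixed.

**Lemma 1.** *Fix $z$ and $\mathcal C$ in* (2.2), *with $u\in\mathcal C$. Put $\nu^2=Ez_i^2$ and $B=1+\|u\|_1+\nu/\delta$. Let $a$ be a fixed vector with $\|a\|_1\le1$ and $|a'\bar x_i|\le L|z_i|$ almost surely. Outside a negligible event,*
$$\max_{i\le N+1}\|b_i\|_1\le CB,\qquad |a'\{G-\Sigma(u-\bar b)\}|\le CL^2\delta^2B.$$

**Lemma 2.** *Let $\alpha_3<2\gamma$. Each of the following holds outside a negligible event.*

(a) *Update A satisfies $\|\hat u-u\|_\infty\le CL^2(v\delta+v\delta^2\|u\|_1)$.*

(b) *Fix $w\ne0$ with $\|w\|_1\le2v$ and $w'\Sigma w\le4v$, and a closed convex $\mathcal C$ containing $0$ and $u$. Then* (2.3) *satisfies*
$$|\hat u_j-u_j|\le CL^2(\sqrt v\,\delta+v\delta^2\|u\|_1)+\sup_{b\in\mathcal C}|(\Sigma w-e_j)'(u-b)|.$$

(c) *Update C satisfies $\|\hat u-u\|_\infty\le CL^3\sqrt v\,\delta(1+\|u\|_1)$.*

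In (a) and (b), the current error $\|u\|_1$ is multiplied by $\delta^2$ rather than $\delta$. This is what doubles the admissible range of $\alpha_1+\alpha_3$.

**Theorem 1.** *Let $t_n\asymp n^{-\eta}$, where $\eta>0$ and $\alpha_1+\alpha_3+h\eta<2\gamma$. Suppose that one of the following holds:*

(a) *Update A is used and $\eta<\gamma-\alpha_3$;*

(b) *Update B is used, $\eta<\gamma-\alpha_3/2$, and $\alpha_2+\alpha_3<(1-q)\gamma$;*

(c) *Update C is used, $\eta<\gamma-\alpha_3/2$, and $\alpha_1+\alpha_3/2+h\eta<\gamma$.*

*Then, with probability at least $1-p^{-(\log n)/2}$, we have $\|\tilde\beta^{(K)}-\beta\|_\infty\le t_n/L^2$ and* (1.2) *holds. If also $\liminf_n n^\kappa\min_{j:\beta_j\ne0}|\beta_j|>0$ for some $\kappa<\eta$, then $\widehat{\mathcal M}=\{j:\beta_j\ne0\}$ on the same event.*

The next result applies to every selection rule, whatever its computational cost.

**Theorem 2.** *Let $p\ge n^3$ and $t_n\asymp n^{-\eta}$ with $\eta>0$. Suppose that one of the following holds:*

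(i) *$\eta>\gamma-\alpha_3/2$;*

(ii) *$\alpha_1+\alpha_3+h\eta>2\gamma$;*

(iii) *$\eta>\gamma-\alpha_3$, $\alpha_2>(1-q)(\gamma+\alpha_3/2)$, and*
$$\alpha_1+h(2\gamma-\alpha_3-\eta)>3\gamma-3\alpha_3/2-2\eta.$$

*Then, for every rule, the supremum over $\mathcal P_n$ of the probability that* (1.2) *fails is at least $1/2-o(1)$. In cases* (i) *and* (ii) *it tends to one, even if the covariate distribution is known and all nonzero effects have absolute value $2t_n$.*

The condition $p\ge n^3$ is automatic for large $n$ when $\tau>0$. Let $\eta^*$ be the supremum of those $\eta$ for which some rule satisfies (1.2), with $t_n=n^{-\eta}$, with probability tending to one uniformly over $\mathcal P_n$.

**Theorem 3.** *Let $p\ge n^3$ and $\alpha_1+\alpha_3<2\gamma$.*

(a) *If $\alpha_2+\alpha_3<(1-q)\gamma$, then*
$$\eta^*=\min\Big\{\frac{1-\tau-\alpha_3}{2},\ \frac{1-\tau-\alpha_1-\alpha_3}{h}\Big\},$$
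*where the second term is $\infty$ for $h=0$.*

(b) *If $h=0$ and $\alpha_2>(1-q)(\gamma+\alpha_3/2)$, in particular if $h=0$ and $r_q$ is unrestricted, then*
$$\eta^*=\begin{cases}\gamma-\alpha_3/2,&\alpha_1\le\gamma-\alpha_3/2,\\ 3\gamma/2-\alpha_1/2-3\alpha_3/4,&|\alpha_1-\gamma|\le\alpha_3/2,\\ \gamma-\alpha_3,&\alpha_1\ge\gamma+\alpha_3/2.\end{cases}$$

The middle phase corresponds to the threshold $v_p^{3/4}s_0^{1/2}(\log p/n)^{3/4}$. If $\alpha_1+\alpha_3>2\gamma$, Theorem 2(ii) shows that no positive exponent is attainable.

## 4. Comparison with RLASSO

Conditions (C1)–(C4) of Li and Shao (2015) imply ours for a suitable $M$, and they include $\alpha_1+\alpha_3<\gamma$. Under them, $\alpha_1+\alpha_3+h\eta<2\gamma$ holds for every $\eta<\gamma$. Theorem 1(a) therefore allows every $\eta<\gamma-\alpha_3$. This strictly enlarges (1.3) at every parameter value covered by their theorem, with a smaller error probability and without using the sparsity of $\Sigma$. Taking $\alpha_3$ small, it also removes the need for a sparse $\Omega$ in their Theorem 3.

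Under the same conditions, the optimal exponent is $\gamma-\alpha_3/2$ whenever $h=0$ or $\alpha_2+\alpha_3<(1-q)\gamma$. This follows from Theorem 1(b,c) and Theorem 2(i). In particular, we obtain the optimal exponent of the smallest nonzero effect over the whole range of their exact selection statement.

For example, take $h=q=0$, $\tau=\alpha_2=0.1$ and $\alpha_1=\alpha_3=0.2$. Then (1.3) requires $\eta<0.05$, whereas $\eta^*=0.35$. The range (1.3) becomes empty at $\alpha_1=0.25$, while Update B attains every $\eta<0.35$ for all $\alpha_1<0.7$.

The covariance condition in Theorem 1(b) has $(1-q)\gamma$ where (C4) has $(1-q)/2$. The weaker condition would not suffice for our larger exponent. Indeed, if $h,\tau>0$ and $\alpha_3$ is small, then (C4) permits
$$\alpha_1>(1-h)\gamma+\alpha_3/2,\qquad \alpha_2>(1-q)(\gamma+\alpha_3/2).$$
For these values Theorem 2(iii) gives $\eta^*=\gamma-\alpha_3$, so Update A is optimal.

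## 5. Discussion

When $\Sigma$ is sparse and $h=0$, the number of nonzero effects does not affect the optimal exponent until $s_0v_p\log p$ reaches $n$. Without covariance sparsity, the optimal threshold starts to increase when $s_0^2v_p\log p$ reaches $n$, and it can increase by a factor of $\sqrt{v_p}$.

We have not determined $\eta^*$ in every case. Gaps remain when $(1-q)\gamma-\alpha_3\le\alpha_2\le(1-q)(\gamma+\alpha_3/2)$, and when $h>0$ and $\alpha_2$ is larger. There Theorems 1 and 2 locate $\eta^*$ within $\alpha_3/2$. Our estimator for the middle phase of Theorem 3(b) uses exhaustive search and the bound $s$, whereas those in Theorem 1 need only $t_n$ and $O(np)$ convex programs. Powers of $\log n$ have not been optimized, and we make no claim about performance in small samples.

## Appendix: Proofs

Negligible events are discarded as they arise. A union of $p^C$ such events is negligible.

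### A.1. Preliminary bounds

For a constant $M_1$, the differenced data satisfy $E\exp(x_{ij}^2/M_1^2)\le2$ and $E\exp(\xi_i^2/M_1^2)\le2$. Let $\bar\Sigma=E\bar x_i\bar x_i'$. Since $P(|x_{ij}|>L)\le2e^{-L^2/M_1^2}$, the Cauchy–Schwarz inequality shows that all entries of $\bar\Sigma-\Sigma$ are at most $n^{-2}$ in absolute value.

Put $W_{ij}=x_{ij}^2I(|x_{ij}|>L)$. Then
$$E\exp\{W_{ij}/(2M_1^2)\}\le1+2e^{-L^2/(2M_1^2)}\le1+1/n,$$
so Markov's inequality gives $\max_j\sum_iW_{ij}\le C\ell$. Both $|x_{ij}-\bar x_{ij}|$ and its square are at most $W_{ij}$. By the triangle inequality, simultaneously for all $b$,
$$\sum_i|(x_i-\bar x_i)'b|\le C\ell\|b\|_1,\qquad \sum_i\{(x_i-\bar x_i)'b\}^2\le C\ell\|b\|_1^2. \tag{A.1}$$

As $z_i^2\in[0,1]$ is independent of $\xi_i$, convexity gives $E\exp\{z_i^2(1+\xi_i^2)/M_1^2\}\le1+C\nu^2$. Hence
$$\sum_iz_i^2(1+\xi_i^2)\le C(N\nu^2+\ell). \tag{A.2}$$
For given functions $c_i$ of the covariates, the conditional sub-Gaussian tail bound gives
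$$\Big|\sum_ic_i\xi_i\Big|\le C\Big(\ell\sum_ic_i^2\Big)^{1/2}. \tag{A.3}$$

Suppose that $\alpha_3<2\gamma$. Then $v\le n$, and $v\delta^2\to0$ at a polynomial rate. We have
$$\max_{j,k}|\bar S_{jk}-\rho_{jk}|\le\lambda,\qquad \max_j\|\bar S\Omega e_j-e_j\|_\infty\le\lambda\sqrt v. \tag{A.4}$$
The first bound follows from Hoeffding's inequality. For the second, $\bar x_{ik}\bar x_i'\Omega e_j$ is bounded by $L^2v$ and has second moment at most $L^2(\Omega_{jj}+v^2n^{-2})\le2L^2v$. Bernstein's inequality then bounds the left side by $C(L\sqrt v\delta+L^2v\delta^2)+vn^{-2}\le\lambda\sqrt v$.

### A.2. Proof of Lemma 1

For $1<p_*\le2$, the function $\|\cdot\|_{p_*}^2/2$ is $(p_*-1)$-strongly convex with respect to $\|\cdot\|_{p_*}$ (Ball, Carlen, and Lieb (1994)). Also $\|b\|_1\le e^{1/L}\|b\|_{p_*}\le\sqrt2\|b\|_{p_*}$. The dual norm of $\nabla\psi(b)$ equals $\ell\|b\|_{p_*}$, and $\nabla\psi(b)'b=2\psi(b)$. It follows that, for all $b$ and $c$,
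$$D(c,b)\ge\tfrac14\|c-b\|_1^2,\qquad D(c,b)\ge\tfrac\ell2(\|c\|_{p_*}-\|b\|_{p_*})^2,\qquad \|\nabla\psi(b)\|_\infty\le\ell\|b\|_1.$$

Write $R_i=f_i+\zeta_i+\xi_i$, where $f_i=\bar x_i'(u-b_i)$ and $\zeta_i=(x_i-\bar x_i)'u$. Let $g_i=z_i^2R_i\bar x_i/(2L^2)$. Since $u\in\mathcal C$, optimality in (2.2) gives
$$\{\nabla\psi(b_{i+1})-\nabla\psi(b_i)-g_i\}'(u-b_{i+1})\ge0.$$
Therefore
$$\begin{aligned}D(u,b_{i+1})-D(u,b_i)&\le-g_i'(u-b_i)+g_i'(b_{i+1}-b_i)-D(b_{i+1},b_i)\\&\le-g_i'(u-b_i)+\|g_i\|_\infty^2\\&\le\frac{z_i^2}{4L^2}(R_i^2-2R_if_i)=\frac{z_i^2}{4L^2}\{(\zeta_i+\xi_i)^2-f_i^2\}.\end{aligned}$$
By (A.1) and (A.2), $\sum_iz_i^2(\zeta_i+\xi_i)^2\le C\ell B^2$. Also $D(u,0)\le\ell B^2/2$. Summing gives, for every $k\le N$,
$$D(u,b_{k+1})+\frac1{4L^2}\sum_{i\le k}z_i^2f_i^2\le C\ell B^2. \tag{A.5}$$
The second lower bound on $D$ now yields $\max_i\|u-b_i\|_1\le C_0B$ for a constant $C_0$. This proves the first claim.

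For the second claim, put
$$U_i=(a'\bar x_i)f_i\,I(\|u-b_i\|_1\le C_0B),\qquad U=C_0L^2B,$$
so that $|U_i|\le U$. Let $E_{i-1}$ denote expectation given the first $i-1$ observations. We use a standard exponential supermartingale; see Fan, Grama, and Liu (2015). Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$,
$$E\exp\Big\{t\sum_i(U_i-E_{i-1}U_i)-t^2\sum_iU_i^2\Big\}\le1\qquad\text{for }t=\pm\frac1{2U}.$$
By (A.5), $\sum_iU_i^2\le L^2\sum_iz_i^2f_i^2\le CL^4\ell B^2$. Markov's inequality thus gives
$$\Big|\sum_i(U_i-E_{i-1}U_i)\Big|\le\frac1{2U}\sum_iU_i^2+2U\ell\le CL^2\ell B.$$
The indicators are predictable, and all equal one on the event already obtained. On that event $\sum_iE_{i-1}U_i=Na'\bar\Sigma(u-\bar b)$.

Finally, (A.1)–(A.3) give $|\sum_ia'\bar x_i(\zeta_i+\xi_i)|\le CL\ell B$. Replacing $\bar\Sigma$ by $\Sigma$ changes $a'\bar\Sigma(u-\bar b)$ by at most $C_0Bn^{-2}$. Adding these bounds and using $\ell/N=\delta^2$ completes the proof. ∎

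### A.3. Proof of Lemma 2

(a) With $\mathcal C=\mathbb R^p$ and $z_i=1$, the recursion reads $\nabla\psi(b_{i+1})=\nabla\psi(b_i)+R_i\bar x_i/(2L^2)$. Hence $G=2L^2\nabla\psi(b_{N+1})/N$, and the first claim of Lemma 1 gives $\|G\|_\infty\le CL^2\delta^2B$. The second claim, with $a=e_1,\dots,e_p$, then gives
$$\|\Sigma(u-\bar b)\|_\infty\le CL^2(\delta+\delta^2\|u\|_1).$$
Multiplication by the symmetric matrix $\Omega$ increases the sup-norm by at most the factor $v$.

(b) We have the identity
$$\hat u_j-u_j=w'\{G-\Sigma(u-\bar b)\}+(\Sigma w-e_j)'(u-\bar b),$$
and $\bar b\in\mathcal C$. Apply Lemma 1 with $a=w/\|w\|_1$. Since $\nu\|w\|_1=(w'\bar\Sigma w)^{1/2}/L\le C\sqrt v$, the first term is at most $CL^2(v\delta^2+v\delta^2\|u\|_1+\sqrt v\delta)$ in absolute value. The claim follows because $v\delta^2\le\sqrt v\delta$.

(c) By (A.4), the objective in (2.4) is at most $2\lambda^2v$ at $\Omega e_j$. Thus
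$$\|w\|_1\le2v,\qquad\|\bar Sw-e_j\|_\infty\le\lambda\sqrt{2v}=o(1), \tag{A.6}$$
and $w'\bar Sw\le\|w\|_1\|\bar Sw\|_\infty\le4v$. Now
$$\hat u_j-u_j=(\bar Sw-e_j)'u+\frac1N\sum_iw'\bar x_i\zeta_i+\frac1N\sum_iw'\bar x_i\xi_i.$$
The vector $w$ depends only on the covariates. By (A.6), (A.1) and (A.3), the three terms are bounded by $\lambda\sqrt{2v}\|u\|_1$, $CLv\delta^2\|u\|_1$ and $C\sqrt v\delta$, respectively. ∎

### A.4. Proof of Theorem 1

If $|\hat c-c|\le\theta$, then considering $|\hat c|>2\theta$ and $|\hat c|\le2\theta$ separately gives
$$|H_{2\theta}(\hat c)-c|\le\min(|c|,3\theta). \tag{A.7}$$

We prove by induction that $\|\tilde\beta^{(k)}-\beta\|_\infty\le\theta_k$. This holds for $k=0$ because $M\le L$. If it holds for $k$, then by (A.7) the vector $u$ in (2.1) satisfies
$$\|u\|_\infty\le3\theta_k,\qquad\|u\|_1\le s(3\theta_k)^{1-h}.$$
Condition on batches $0,\dots,k$, so that Lemma 2 applies to batch $k+1$. It suffices to show that $\|\hat u-u\|_\infty/\theta_k=o(1)$ uniformly in $k$. Note that $\theta_k\ge\theta_K=n^{-\eta+o(1)}$.

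In case (a), the ratio is at most
$$n^{o(1)}\big(n^{\alpha_3-\gamma+\eta}+n^{\alpha_1+\alpha_3-2\gamma+h\eta}\big)=o(1).$$

In case (b), (A.4) and (A.7) give $\|\hat\Sigma-\Sigma\|_1\le r(3\lambda)^{1-q}=o(1/v)$. By the Neumann series, $\hat\Sigma$ is invertible and $\|w\|_1\le2v$ for each $j$. Moreover,
$$\|\Sigma w-e_j\|_1=\|(\Sigma-\hat\Sigma)w\|_1=o(1),\qquad w'\Sigma w\le\|w\|_1\|\Sigma w\|_\infty\le4v.$$
We have $u\in\mathcal C$, and $\|u-b\|_\infty\le6\theta_k$ for $b\in\mathcal C$. By Lemma 2(b), the ratio is at most
$$n^{o(1)}\big(n^{\alpha_3/2-\gamma+\eta}+n^{\alpha_1+\alpha_3-2\gamma+h\eta}\big)+o(1)=o(1).$$

In case (c), the ratio is at most
$$n^{o(1)}\big(n^{\alpha_3/2-\gamma+\eta}+n^{\alpha_1+\alpha_3/2-\gamma+h\eta}\big)=o(1).$$

This completes the induction. The discarded events have total probability at most $p^{C-L}\le p^{-L/2}$. Since $\theta_K\le t_n/L^2$ and $a_n-1\asymp1/L$, (1.2) follows. Under the additional condition, all nonzero effects eventually exceed $a_nt_n$, so the two outer sets in (1.2) both equal the support of $\beta$. ∎

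### A.5. Proof of Theorem 2

*The design.* We use pairs of covariates that differ only on a rare event. Index the pairs by $k=0,\dots,p_0$, where $p_0=\lfloor p/2\rfloor-1$. If $p$ is odd, add one independent standard normal covariate with zero effect.

Take independent $Z\sim\text{Bernoulli}(\pi)$, $\tilde g\sim N(0,I)$, $g\sim N(0,\Gamma)$ and $\varepsilon\sim N(0,1)$, where $\pi\le1/2$ and $\Gamma$ has unit diagonal. For $d_k\in(0,1]$, define
$$x_{k,\pm}=(1-\pi d_k^2)^{1/2}\tilde g_k\pm d_kZg_k,\qquad y=Z\phi'g+\sigma\varepsilon.$$
This is model (1.1) with $\beta_{k,\pm}=\pm\phi_k/(2d_k)$. Each covariate has variance one. Given $Z$, it is centered normal with variance at most 2, so (A1) holds. The half-sums and half-differences of the pairs are uncorrelated. Transforming to them shows that, with $\Lambda=\mathrm{diag}(d_k)$,
$$v_p\le\max\{2,\|(\pi\Lambda\Gamma\Lambda)^{-1}\|_1\}. \tag{A.8}$$
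We let the rule observe $(Z,\tilde g,Zg,y)$, which can only help it.

*Cases (i) and (ii).* Take $\pi=n^{-\alpha_3}$, $\Gamma=\Lambda=I$ and $\sigma=1$. Then $v_p\le n^{\alpha_3}$ and $r_q\le2$. Let $\phi=4t_n1_A$, where $A$ is uniform among the subsets of $\{1,\dots,p_0\}$ of size $m$. All nonzero effects have absolute value $2t_n$, so (1.2) identifies $A$.

Compare one observation with the law in which, given $Z=1$, $y$ is instead $N(0,1+16mt_n^2)$ and independent of the covariates. This law does not depend on $A$, and the Kullback–Leibler divergence to it is $(\pi/2)\log(1+16mt_n^2)$. By Fano's inequality, the average probability of identifying $A$ is at most
$$\frac{(n\pi/2)\log(1+16mt_n^2)+\log2}{m\log(p_0/m)}. \tag{A.9}$$

In case (i), take $m=1$. Then (A.9) tends to zero because $1-\alpha_3-2\eta<\tau$.

In case (ii), take $m=\lceil n^\alpha\rceil$ with $\max(0,2\gamma-\alpha_3)<\alpha<\min(\alpha_1+h\eta,2)$. Then $s_h=2m(2t_n)^h\le s$. The numerator of (A.9) is $O(1+n^{1-\alpha_3}L)$ and the denominator is $n^{\alpha+\tau+o(1)}$, so the ratio again tends to zero.

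*Case (iii).* We place on the rare event a Gaussian prior of the type used by Ren, Sun, Zhang, and Zhou (2015) and Cai and Guo (2017). Observations with $Z=0$ reveal $\sigma$, so we compare two mixtures that have the same $\sigma$.

By case (i), we may assume that $\eta\le\gamma-\alpha_3/2$. Choose positive $\eta'<\eta$ and $\alpha'<\alpha_3$ so close to $\eta$ and $\alpha_3$ that the inequalities in (iii) still hold for them. Put
$$v_0=n^{\alpha'},\qquad \pi=n^{-2(\eta'-\gamma+\alpha')},\qquad \delta_0=\Big(\frac{\log p}{nL}\Big)^{1/2},$$
$$m=\lceil\pi\sqrt{v_0}/\delta_0\rceil,\qquad \varrho=\delta_0/\sqrt\pi,\qquad \Delta=m\varrho^2.$$
Then $\pi\to0$, $\pi v_0\ge1$ and $\sqrt{v_0}\delta_0\to0$. Consequently $m\to\infty$, $\Delta\asymp\sqrt{v_0}\delta_0\to0$, and $m\le\delta_0^{-2}\le n$.

Take $d_0=(\pi v_0)^{-1/2}$ and $d_k=1$ for $k\ge1$. Form $m$ disjoint groups of size $\lfloor p_0/m\rfloor$ in $\{1,\dots,p_0\}$. Let $A$ contain one uniform element from each group, chosen independently, and put $f=\varrho1_A\in\mathbb R^{p_0}$. For $\omega\in\{0,1\}$, set
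$$\Gamma=\begin{pmatrix}1&\omega f'\\ \omega f&I\end{pmatrix},\qquad \phi=\frac1{\sqrt{1-\omega\Delta}}\begin{pmatrix}-\omega\Delta\\ f\end{pmatrix},\qquad\sigma^2=1-\Delta.$$

We first check that these models lie in $\mathcal P_n$. For $\omega=1$, the blocks of $\Gamma^{-1}$ are $1/(1-\Delta)$, $-f/(1-\Delta)$ and $I+ff'/(1-\Delta)$. For either value of $\omega$, (A.8) therefore gives
$$v_p\le C(v_0+\pi^{-1}+m\varrho\sqrt{v_0/\pi})\le Cv_0\le v.$$
The only nonzero covariances between different pairs link pair 0 with the pairs in $A$. They have absolute value $\pi d_0\varrho=\delta_0/\sqrt{v_0}$. Hence
$$r_q\le C\{1+(\sqrt{v_0}/\delta_0)^{1-q}\}\le r.$$
The effect $\beta_{0,+}$ is zero when $\omega=0$. When $\omega=1$,
$$|\beta_{0,+}|\asymp\Delta\sqrt{\pi v_0}=n^{-\eta'+o(1)},$$
which tends to zero and eventually exceeds $a_nt_n$. Since also $\varrho\to0$, (A2) holds. Finally,
$$m=n^{3\gamma-3\alpha'/2-2\eta'+o(1)},\qquad \varrho=n^{-(2\gamma-\alpha'-\eta')+o(1)},$$
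so the last inequality in (iii) gives $s_h\le C(1+m\varrho^h)\le s$.

A rule satisfying (1.2) thus determines $\omega$. It remains to show that the two mixtures over $A$ cannot be distinguished.

Let $Q$ be the law of one observation that agrees with these models on $Z=0$, and under which $(\tilde g,g,y)$ is standard normal given $Z=1$. It depends on neither $A$ nor $\omega$. Under the model $P_{\omega,A}$, given $Z=1$, direct calculation yields
$$\operatorname{Var}(y)=1,\qquad \operatorname{Cov}(y,g_0)=0,\qquad \operatorname{Cov}\{(g_k)_{k\ge1},(g_0,y)\}=fc',$$
where $c=(\omega,\sqrt{1-\omega\Delta})'$.

If $\varphi_1$ and $\varphi_2$ are centered normal densities with covariance matrices $I+E_1$ and $I+E_2$, where $\|E_i\|_2<1$, and $\varphi$ is the standard normal density, then $\int\varphi_1\varphi_2/\varphi=\det(I-E_1E_2)^{-1/2}$. For two sets $A$ and $\tilde A$ with $J=|A\cap\tilde A|$, the determinant here equals $(1-\|c\|_2^2\varrho^2J)^2$. Hence
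$$\int\frac{dP_{\omega,A}\,dP_{\omega,\tilde A}}{dQ}=1-\pi+\frac{\pi}{1-\|c\|_2^2\varrho^2J}\le1+4\delta_0^2J.$$
For independent draws of the two sets, $J$ is binomial with parameters $m$ and $1/\lfloor p_0/m\rfloor$. It follows that
$$1+\chi^2(E_AP_{\omega,A}^{\,n},Q^n)\le Ep^{4J/L}\le\exp(Cm^2p^{4/L-1})\to1,$$
because $m^2\le p^{2/3}$. Both mixtures approach $Q^n$ in total variation. The two error probabilities of any test of $\omega$ therefore sum to at least $1-o(1)$. ∎

### A.6. Proof of Theorem 3

Part (a) follows from Theorem 1(b) and Theorem 2(i,ii).

For part (b), the stated value equals $\max(\gamma-\alpha_3,\eta_1)$, where
$$\eta_1=\min\{\gamma-\alpha_3/2,\ 3\gamma/2-\alpha_1/2-3\alpha_3/4\}>0.$$
Theorem 2(i,iii) excludes every larger exponent, and Theorem 1(a) attains every positive $\eta<\gamma-\alpha_3$. It remains to attain every positive $\eta<\eta_1$.

We use Theorem 1 of Srebro, Sridharan, and Tewari (2010), which for squared loss has the following consequence. Let $\mathcal F$ be a class of functions bounded by $L$, with worst-case Rademacher complexity $\mathfrak R_N$. For an i.i.d. sample, with probability at least $1-e^{-\ell}$, all $F\in\mathcal F$ satisfy
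$$EF^2\le\frac2N\sum_iF(x_i)^2+C\{\mathfrak R_N^2\log^3N+L^2\ell/N\}.$$
For the class $\{x\mapsto b'\bar x:\|b\|_1\le1\}$, we have $\mathfrak R_N\le CL\sqrt{\log p/N}$. Let $S=N^{-1}\sum_ix_ix_i'$ be computed on batch 0. By homogeneity and (A.1), simultaneously for all $b$,
$$b'\Sigma b\le2b'\bar Sb+CL^5\delta^2\|b\|_1^2,\qquad b'\bar Sb\le2b'Sb+C\delta^2\|b\|_1^2. \tag{A.10}$$
If $b$ has at most $2s$ nonzero entries, then $\|b\|_1^2\le2sv\,b'\Sigma b$, because $\|\Omega\|_2\le v$. Since $L^5sv\delta^2\to0$, (A.10) gives $b'\Sigma b\le Cb'Sb$ for all such $b$.

Let $\check\beta$ minimize the residual sum of squares on batch 0 over vectors with at most $s$ nonzero entries, and put $u=\beta-\check\beta$. Comparing the residual sums at $\check\beta$ and $\beta$ gives
$$Nu'Su\le4\max_{|T|\le2s}\|\Pi_T\xi\|_2^2\le Cs\ell,$$
where $\Pi_T$ projects onto the span of the design columns indexed by $T$. For the last inequality, condition on the design and apply the sub-Gaussian tail bound to a $1/2$-net of the unit sphere of each span. These nets have at most $(Cp)^{2s}$ points in total.

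Let $\mathcal C$ be the closed convex hull of the vectors with at most $2s$ nonzero entries and $b'Sb\le Ls\delta^2$. It contains $0$ and $u$. By the preceding bounds and convexity, every $b\in\mathcal C$ satisfies
$$b'\Sigma b\le CLs\delta^2,\qquad\|b\|_1\le Cs\sqrt{Lv}\,\delta. \tag{A.11}$$

For each $j$, compute $w$ from (2.4) on batch 0, and put $d=w-\Omega e_j$. By (A.4) and (A.6), $w\ne0$, $\|d\|_1\le3v$ and $\|\bar Sd\|_\infty\le3\lambda\sqrt v$. Hence (A.10) gives
$$d'\Sigma d\le CL^5v^{3/2}\delta=o(v),\qquad w'\Sigma w\le2\Omega_{jj}+2d'\Sigma d\le4v.$$

Now apply (2.3), with this $w$ and $\mathcal C$, to $Y_i=y_i-x_i'\check\beta$ on batch 1. For $b\in\mathcal C$, the Cauchy–Schwarz inequality and (A.11) give
$$|(\Sigma w-e_j)'(u-b)|=|d'\Sigma(u-b)|\le CL^3v^{3/4}s^{1/2}\delta^{3/2}.$$
Also $v\delta^2\|u\|_1=o(\sqrt v\delta)$ by (A.11). Lemma 2(b), applied conditionally on batch 0, yields
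$$\|\check\beta+\hat u-\beta\|_\infty\le CL^3(\sqrt v\,\delta+v^{3/4}s^{1/2}\delta^{3/2})=n^{-\eta_1+o(1)}.$$
For $\eta<\eta_1$ this is at most $t_n/L^2$, so thresholding $\check\beta+\hat u$ at $t_n$ gives (1.2). ∎
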